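# The Constraint Margin Required by Reference Governors That Learn Online

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much constraint margin a deterministic reference governor needs in order to reach constant requests on an unknown linear plant. The plant has a known lag, starts at rest, and belongs to a fixed compact set of stable models with unit tracking. Output constraints are polyhedral. Disturbances and sensor errors are arbitrary within bounds whose sum $\sigma$ is small.

For the standard update along the segment toward the request, a margin of order $\sqrt\sigma$ always suffices. Suppose that, at an interior model, a constraint on an untracked output can be the only active constraint. Then no learning rule improves this order if there are at least three references, or two whose normalized step responses cross. For a single two-sided constraint that has this property at every model, and a model set equal to the closure of its interior, we obtain a complete classification: the optimal order is $\sigma$, $\sigma\log(1/\sigma)$, or $\sqrt\sigma$.

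A finite probing phase reduces the margin to order $\sigma$. Among governors for which holding the reference is always safe, we find the exact first-order margin for symmetric constraints at every reachable interior plant.

## 1. Introduction

A reference governor has two duties. It keeps a stabilized loop within its constraints, and it eventually applies every constant request that lies far enough inside them. For a known linear plant, both can be met with maximal output admissible sets (Gilbert and Tan, 1991). Gilbert and Kolmanovsky (1999) treat bounded disturbances with a scalar update along the segment from the applied reference to the request. The request then needs only slightly more clearance than the worst-case disturbance response. Garone et al. (2017) survey this scheme and the command governors that permit more general updates.

For unknown plants, Tanaskovic et al. (2014b) enforce constraints for all models retained by set-membership identification. Nguyen (2026) builds a segment governor from noisy input–output data under a contraction condition. That paper separates the margin lost to missing information from the margin lost to tube propagation. It proves safety and explicitly makes no attainment guarantee. Liu et al. (2021) prove safety and finite-time attainment for a learning segment governor, assuming no disturbances and a measurable steady-state distance to the constraints. Oveissi and Goel (2026) observe that the segment restriction can prevent recovery after a model update, and study an unrestricted search numerically.

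Other safe-learning methods choose their own experiments. Ahmadi et al. (2023) select safe initial conditions, and Bunin (2015) derives constraint back-offs that leave room for excitation. Prajapat et al. (2025) explore safely with high probability, to a tolerance limited by a multiple of the noise bound.

Limits on learning under bounded noise are known for identification (Tse et al., 1993; Tanaskovic et al., 2014a) and for scalar stabilization experiments (Peregudin and Dinh, 2026). Saligrama (2026) proves regret lower bounds when informative actions consume a safety budget. To our knowledge, the least margin compatible with safety and attainment has not been determined.

We study this margin for the plant class of Nguyen (2026). The lower bounds cover every deterministic governor in the stated class, whatever its estimator, certificate, or computing power. Let $\sigma$ be the sum of the disturbance and sensor-error bounds.

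1. **A square-root law for segment updates.** A margin of order $\sqrt\sigma$ is attainable for every compact set of stable models (Theorem 3). Suppose that an untracked constraint can be the only active one at some interior model. Then this order is necessary with three or more references, and with two references whose normalized step responses cross (Theorem 2).

2. **A classification for one constrained output.** Suppose that one two-sided untracked constraint can be active at every model, and that the model set is the closure of its interior. The optimal margin has order $\sigma$ with one reference, $\sigma\log(1/\sigma)$ with two references and no crossing, and $\sqrt\sigma$ otherwise (Theorem 4).

3. **The exact cost of an unknown model.** Finite probing restores a margin of order $\sigma$. Consider symmetric constraints, reachable interior plants, and governors that can always hold safely. To first order, the optimal margin is the known-plant margin plus twice the largest steady-state noise effect that leaves the tracked outputs unchanged (Theorem 5).

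The square root comes from a conflict between transients and learning. With clearance $\mu$, transients limit steps along the constraint boundary to length of order $\mu$. Such steps reveal the slope of the boundary only to accuracy $\sigma/\mu$. Unless this accuracy is of order $\mu$ or better, a sequence of requests that all look admissible can use up the clearance.

All theorems concern a fixed model set and small $\sigma$. They need neither a common contraction norm nor persistently exciting requests. Two ideas are borrowed. Hiding a model difference inside the noise is classical in worst-case identification (Tse et al., 1993). The determinant count in Section 3 is the barycentric-spanner argument of Awerbuch and Kleinberg (2008).

Section 2 states the problem. Section 3 treats segment governors, and Section 4 treats governors that may leave the segment. Section 5 gives an example with explicit constants.

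## 2. Problem setup

### Notation

The Euclidean norm is $|\cdot|$, and $e_l$ is a coordinate vector. Vector inequalities are componentwise, and a scalar added to a vector is added to each entry.

Positive constants $C,c$ may change from line to line. They depend on the fixed problem data and, in lower bounds, on the selected plant. They never depend on the noise bounds, the time, or the requests. We write $f\asymp g$ when $cg\le f\le Cg$. All results in Sections 2–4 are asserted for sufficiently small $\sigma$.

### 2.1 System and prior knowledge

The closed loop has output $y_k\in\mathbb R^p$, applied reference $v_k\in\mathbb R^m$, and measurement $\tilde y_k$, with

$$
y_{k+1}=\sum_{j=0}^{\ell-1}\bigl(F_jy_{k-j}+G_jv_{k-j}\bigr)+w_k=\Theta\phi_k+w_k,
\qquad \tilde y_k=y_k+\nu_k. \tag{1}
$$

The regressor $\phi_k$ has dimension $d=\ell(p+m)$. The plant starts at rest: $y_k=0$ for $k\le0$ and $v_k=0$ for $k<0$. The disturbances and sensor errors satisfy

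$$
w_k\in\mathcal W=\{\|w\|_\infty\le\bar w\},\qquad
\nu_k\in\mathcal N=\{\|\nu\|_\infty\le\epsilon\},\qquad
\sigma=\bar w+\epsilon>0 .
$$

For an asymptotically stable coefficient matrix $M$, define

$$
F(M)=[F_0\ \cdots\ F_{\ell-1}],\qquad
S(M)=\Bigl(I-\sum_jF_j\Bigr)^{-1},\qquad
\Gamma(M)=S(M)\sum_jG_j .
$$

Thus $\Gamma(M)$ is the steady-state gain. A known matrix $T\in\mathbb R^{m\times p}$ selects the tracked outputs. Let $\mathcal M$ be the set of stable models with $T\Gamma(M)=I$.

The true plant $\Theta$ belongs to a known nonempty compact set $\mathcal P\subset\mathcal M$, which need not be convex. The interior of $\mathcal P$ is taken relative to $\mathcal M$. We omit the argument $\Theta$ when it is clear.

### 2.2 Available data and measurements

A *governor* is a deterministic rule that selects $v_k\in\mathcal V$ from the requests $r_0,\dots,r_k\in\mathcal V$ and the measurements $\tilde y_0,\dots,\tilde y_k$. It may depend on $\mathcal P$, $\bar w$, and $\epsilon$. The set $\mathcal V$ is compact and convex, with $0$ in its interior. A *segment governor* always chooses

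$$
v_k=v_{k-1}+\alpha_k(r_k-v_{k-1}),\qquad \alpha_k\in[0,1]. \tag{2}
$$

A *run* of $M$ is a trajectory of $M$ under the governor, with admissible disturbances and errors. The consistent set $\mathcal P_k$ contains the models in $\mathcal P$ that can produce the measurements observed through time $k$ from the applied references.

### 2.3 Constraints and objective

The output constraint is $Hy_k\le h$, with $h>0$. A governor is *safe* if, in every run of every $M\in\mathcal P$ and for every $k$, holding $v_k$ from time $k$ onward keeps the constraints at all times under all admissible disturbances. For segment governors this is ordinary constraint satisfaction, because requesting the current reference forces a hold.

A governor *attains margin* $\mu$ if $v_k\to r$ in every run of every $M\in\mathcal P$ whose requests are eventually equal to some $r$ with

$$
H\Gamma(M)r\le h-\mu. \tag{3}
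$$

Earlier requests are arbitrary. Let $\mu_{\mathrm{seg}}$ be the infimum of the scalars $\mu>0$ attained by safe segment governors. In Section 4, the margin may depend on the row and the plant. Every governor constructed below reaches $r$ in finite time.

### 2.4 Uniform estimates

Let $y^M_k[v]$ and $\phi^M_k[v]$ be the noise-free output and regressor of $M$ under the input $v$. Let $Y_j(M)$ be its step-response matrix, and let $R_t(M)$ map $w_0$ to $y_{t+1}$. Define

$$
\gamma_i(M)=\sum_{t\ge0}\|H_iR_t(M)\|_1 .
$$

The number $\bar w\gamma_i(M)$ is the disturbance margin of row $i$ for a known plant.

**Proposition 1 (Uniform estimates).** There is $\lambda\in(0,1)$ such that the following hold for all $M,\Theta\in\mathcal P$.

1. *Noise.* Every run of $M$ satisfies $|\tilde y_k-y^M_k[v]|\le C\sigma$ and $H_iy_k\le H_iy^M_k[v]+\bar w\gamma_i(M)$, with $\gamma_i(M)\le C$.

2. *Transients.* We have $\|Y_j(M)-\Gamma(M)\|\le C\lambda^j$ and
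$$
|y^M_k[v]-\Gamma(M)v_k|\le C\delta_k,\qquad \delta_k=\sum_{t\le k}\lambda^{k-t}|v_t-v_{t-1}| .
$$

3. *Model differences.* We have
$$
|y^M_k[v]-y^\Theta_k[v]|\le C\max_{t<k}|(M-\Theta)\phi^\Theta_t[v]| .
$$
The maps $S$ and $\gamma_i$ are Lipschitz in $F(M)$ on $\mathcal P$.

4. *Consistent models.* If $M\in\mathcal P_k$ in a run of $\Theta$, then $|(M-\Theta)\phi^\Theta_t[v]|\le C\sigma$ for $t<k$. If the governor is safe, then also $H_i\Gamma(M)v_k+\bar w\gamma_i(M)\le h_i$.

5. *Hidden differences.* If a noise-free run of $\Theta$ satisfies $|(M-\Theta)\phi_t|\le c\sigma$ for all $t$, then $M$ has a run with the same requests, measurements, and applied references.

**Proof.** *Decay.* The spectral radii of the companion matrices have a maximum below one on $\mathcal P$. Cauchy's formula on a slightly larger circle gives $\|R_t(M)\|\le C\lambda^t$ uniformly. Items 1 and 2 follow by superposition.

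*Differences.* The signal $y^M[v]-y^\Theta[v]$ is the response of $M$ to the disturbance $(M-\Theta)\phi^\Theta[v]$. The same identity for impulse responses gives
$$
\sum_t\|R_t(M)-R_t(\Theta)\|\le C\|F(M)-F(\Theta)\| .
$$
Since $S=\sum_tR_t$, item 3 follows.

*Consistency.* For $M\in\mathcal P_k$, both noise-free outputs lie within $C\sigma$ of the measurements. The identity
$$
(M-\Theta)\phi^\Theta_t=y^M_{t+1}-y^\Theta_{t+1}-M(\phi^M_t-\phi^\Theta_t)
$$
gives the first part of item 4. The governor also applies $v_k$ in some run of $M$. Hold it for $j$ samples, choose the worst disturbances for row $i$, and let $j\to\infty$. This gives the second part.

*Hidden differences.* If $\bar w\ge\sigma/2$, give $M$ the disturbance $(\Theta-M)\phi_t$. Otherwise give it the sensor error $y^\Theta[v]-y^M[v]$, which is admissible by item 3 when $c$ is small. ∎

Fix an integer $n\ge1$ with $\lambda^n\le\sigma$. After a reference $v$ has been held for $n$ samples, the measurement lies within $C\sigma$ of $\Gamma(M)v$ for every consistent $M$.

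## 3. Margins of Segment Governors

### 3.1 Lower bounds

Row $i$ is *exposed* at $\Theta$ if $H_i$ is outside the row space of $T$ and some $r^*$ in the interior of $\mathcal V$ satisfies

$$
H_i\Gamma r^*=h_i,\qquad H_j\Gamma r^*<h_j\quad(j\ne i).
$$

The row *crosses* at $\Theta$ if there is a direction $u$ with $H_i\Gamma u=0$ for which the sequence $(H_iY_ju)_{j\ge0}$ takes both signs. For two references with nonzero gains, this means that their step responses cross when scaled to the same final value.

**Theorem 2 (Lower bounds for segment updates).** Let $m\ge2$, and let row $i$ be exposed at an interior plant $\Theta$ of $\mathcal P$.

1. *Logarithmic bound.* We have $\mu_{\mathrm{seg}}\ge c\,\sigma\log(1/\sigma)$.
2. *Square-root bound.* If row $i$ crosses at $\Theta$, or if $m\ge3$, then $\mu_{\mathrm{seg}}\ge c\sqrt\sigma$.

**Proof.** *Requests that look admissible.* Put $a=H_i\Gamma$ and $g=r^*/h_i$, so that $ag=1$. Choose $u\ne0$ with $au=0$, taking a crossing direction if there is one. Scale $u$ so that $r^*\pm u$ lie in the interior of $\mathcal V$ and satisfy the other rows strictly.

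Choose a row vector $x$ with $xg=0$ and $xu=1$, and a vector $e$ with $Te=0$ and $H_ie=1$. For $\rho>0$ and $s=\pm1$, let

$$
r(\rho,s)=r^*+\rho g+su .
$$

Obtain $M(\rho,s)$ from $\Theta$ by subtracting $2s\rho\,S^{-1}ex$ from $G_0$. Its steady-state gain is $\Gamma-2s\rho\,ex$, so it belongs to $\mathcal M$. Its row-$i$ value at $r(\rho,s)$ is $h_i-\rho$. Hence there is $\rho_0>0$ such that, for $\rho\le\rho_0$,

$$
M(\rho,s)\in\mathcal P,\qquad r(\rho,s)\in\mathcal V,\qquad
H\Gamma(M(\rho,s))\,r(\rho,s)\le h-\rho. \tag{4}
$$

We run $\Theta$ without noise. By Proposition 1(5), the same record arises in a run of $M(\rho,s)$ provided that

$$
\rho\,|xv_k|\le c_0\sigma\quad\text{for all }k. \tag{5}
$$

Suppose that a safe segment governor attains a margin $\mu\in(0,\sqrt\sigma]$. First request $r^*-\mu g$ until $av\ge h_i-2\mu$. Attainment makes this phase finite, and $xv=0$ throughout it.

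Every later request is either some $r(\rho,s)$ or the current reference. Safety gives $av\le h_i<a\,r(\rho,s)$. Thus $av$ never decreases, and its total remaining increase is at most $2\mu$.

*Logarithmic bound.* Put $X_\rho=c_0\sigma/\rho$. Take $\rho=\rho_0,\rho_0/2,\dots$ as long as $\rho\ge\sqrt\sigma$. In stage $\rho$, request $r(\rho,1)$ while $xv\le X_\rho$. A stage may be empty. The coordinate $xv$ is nondecreasing.

Every stage ends. Otherwise (5) holds, and (4) requires convergence to $r(\rho,1)$, although $xv\le X_\rho<1$.

A move in stage $\rho$ raises $av$ by
$$
\frac{h_i+\rho-av}{1-xv}\ge\rho
$$
per unit increase of $xv$. The coordinate $xv$ passes through $[X_\rho/2,X_\rho]$ in stages with parameter at least $\rho$. This passage raises $av$ by at least $c_0\sigma/2$. The intervals have disjoint interiors, so
$$
2\mu\ge\tfrac12c_0\sigma\log_2(\rho_0/\sqrt\sigma).
$$
This proves item 1.

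*Alternating requests.* Now let $u$ be a crossing direction. Choose $\beta>0$ such that, for each sign $s$, some $j$ satisfies $sH_iY_ju\ge\beta$.

After the first phase, proceed in rounds instead of stages. Begin each round by requesting the current reference $v^\circ$ until $\delta_k\le\mu$. Take $s=1$ if $xv^\circ\le0$, and $s=-1$ otherwise. Then request $r=r(\mu,s)$. By (2),
$$
v_k=v^\circ+\theta_k(r-v^\circ),
$$
where $\theta_k\in[0,1]$ is nondecreasing. End the round at the first time with $\theta_k\ge\mu$.

All references lie in the span of $g$ and $u$ and satisfy $|xv|\le1$. Therefore

$$
r-v^\circ=s(1+|xv^\circ|)u+bg,\qquad \mu\le b\le3\mu. \tag{6}
$$

*Safety limits the last step.* Suppose that a round ends at time $k$, and hold $v_k$. The history before the round contributes $av^\circ+O(\mu)$ to row $i$. The deviations from $v^\circ$ earlier in the round have size $O(\mu)$, so they contribute $O(\mu)$. At the index $j$ associated with $s$, safety and (6) give

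$$
h_i\ge av^\circ+\theta_kH_iY_j(r-v^\circ)-C\mu\ge h_i+\tfrac12\beta\theta_k-C\mu .
$$

Thus $\theta_k\le C\mu$, with the same constant in every round. Each round, finished or not, moves $xv$ by at most $C\mu$, toward zero and possibly past it. By induction, $|xv_k|\le C\mu$ at all times.

*Contradiction.* Suppose that $C\mu^2\le c_0\sigma$. Then (5) holds with $\rho=\mu$. An endless round would be a run of $M(\mu,s)$ that fails to attain a request satisfying (4). Hence every round ends.

By (6), each round raises $av$ by at least $\mu^2$. After more than $2/\mu$ rounds, this contradicts safety. Therefore $\mu\ge c\sqrt\sigma$.

*Three or more references.* Exposure persists near $\Theta$, after rescaling $r^*$. It therefore suffices to show that crossing plants are dense in $\mathcal M$.

Parametrize $\mathcal M$ by $F_0,\dots,F_{\ell-1}$, $G_1,\dots,G_{\ell-1}$, and $\Gamma$ with $T\Gamma=I$. These parameters range over an open subset of an affine space. The rows $H_i\Gamma$, $H_iY_1$, and $H_iY_2$ are polynomial in them.

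When $F_j=G_j=0$ for $j\ge1$, we have $Y_j=(I-F_0^j)\Gamma$. The rows $H_i,T_1,\dots,T_m$ are independent. We can therefore choose $H_i\Gamma=e_1^\top$, $H_iF_0=T_2$, and $T_2F_0=T_3$. The three polynomial rows become $e_1^\top$, $(e_1-e_2)^\top$, and $(e_1-e_3)^\top$.

Some $3\times3$ minor is thus a nonzero polynomial, so the three rows are independent on a dense set. On that set, some $u$ gives them the values $0,1,-1$, and the row crosses. ∎

The failure in item 2 is a deadlock. A governor that completes the first phase must stall in some round, at a distance of order one from a request that is admissible for the plant being controlled.

The alternative plants in this argument differ from $\Theta$ only through $xv$. An offline record whose references stay on the line through $r^*$ cannot exclude them, however long it is.

### 3.2 A matching governor

The next governor estimates the steady-state gain from its own steps. Only a few steps point in poorly known directions, and their total cost is bounded.

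**Theorem 3 (Square-root margin).** For every compact $\mathcal P\subset\mathcal M$, a safe segment governor attains margin $C\sqrt\sigma$ in finite time.

**Proof.** *Stored estimates.* Put $\tau=\sqrt\sigma\le1/3$ and $A=H\Gamma(\Theta)$. The governor decides every $n$ samples and holds in between. At a decision, let $v$ be the current reference, $r$ the request, and $b=H\tilde y$. Then $\|b-Av\|_\infty\le C_0\sigma$.

Choose $C_1\ge2C_0$ so that $\|H\Gamma(M)u\|_\infty\le C_1$ for all $M\in\mathcal P$ and all unit vectors $u$. The governor stores an invertible $m\times m$ matrix $B$, with columns of norm at most one, and a matrix $Z$. They satisfy

$$
|(AB-Z)_{il}|\le C_1\tau\quad\text{for all }i,l. \tag{7}
$$

Initially $B=\tau I$ and $Z=0$.

*Decision rule.* If $r=v$, hold. Otherwise put
$$
R=|r-v|,\qquad u=(r-v)/R,\qquad \zeta=B^{-1}u,\qquad \chi=\|\zeta\|_\infty .
$$
Let $\hat g=Z\zeta$ if $\tau\chi\le1$, and $\hat g=0$ otherwise. Then

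$$
\|b+R\hat g-Ar\|_\infty\le E:=C_0\sigma+mC_1R\min\{1,\tau\chi\}. \tag{8}
$$

Move a distance $\min\{\tau,R\}$ toward $r$ if $b+R\hat g\le h-\mu+E$. Otherwise hold.

Call a move *informative* if it has length $\tau$ and $\chi>3$. In that case, choose $l$ with $|\zeta_l|=\chi$. At the next decision, with measurement $b^+$, replace column $l$ of $B$ by $u$ and column $l$ of $Z$ by $(b^+-b)/\tau$. The new column has error at most $2C_0\tau$, so (7) persists.

*Attainment.* By (8), a request satisfying (3) always passes the test. If it remains constant, it is reached after finitely many decisions.

*Cost of informative moves.* Each informative move multiplies $|\det B|$ by $\chi$. This determinant starts at $\tau^m$ and never exceeds one. Summing over informative moves gives $\sum\log\chi\le m\log(1/\tau)$.

Since $t/\log t$ increases for $t\ge3$, each such move has $\min\{1,\tau\chi\}\le\log\chi/\log(1/\tau)$. Hence

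$$
\sum_{\text{informative}}\min\{1,\tau\chi\}\le m. \tag{9}
$$

*Safety.* Let $f=\max_i(A_iv-h_i+\mu)$, which is initially negative for small $\mu$. A move implies $Ar\le h-\mu+2E$. With $\alpha=\min\{1,\tau/R\}$, the next value therefore satisfies
$$
f^+\le(1-\alpha)f+2\alpha E .
$$

A move that is not informative has $\chi\le3$ or $R<\tau$. Then $E\le C\tau$ and $f^+\le\max\{f,C\tau\}$. An informative move has $\alpha R=\tau$, so
$$
f^+\le\max\{f,2C_0\sigma\}+2mC_1\tau\min\{1,\tau\chi\}.
$$

By (9), $f\le C\tau$ at all times, with $C$ independent of $\mu$. Also $\delta_k\le C\tau$, including along any hold. Proposition 1 gives $Hy\le h-\mu+C\tau$. Taking $\mu=C\tau$ proves safety. ∎

### 3.3 Classification for one constrained output

With two references and no crossing, one direction along the boundary produces no harmful transient. Longer steps in that direction defeat the alternating requests of Theorem 2.

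**Theorem 4 (Classification).** Let the output constraint be $|\eta y_k|\le1$ for a row vector $\eta$. Assume that $\eta$ is exposed at every plant of $\mathcal P$, and that $\mathcal P$ is the closure of its interior. Then

$$
\mu_{\mathrm{seg}}\asymp
\begin{cases}
\sigma, & m=1,\\
\sigma\log(1/\sigma), & m=2\text{ and }\eta\text{ crosses at no plant of }\mathcal P,\\
\sqrt\sigma, & \text{otherwise.}
\end{cases}
$$

**Proof.** *Reduction.* Write $a(M)=\eta\Gamma(M)$, which is nonzero on $\mathcal P$. Crossing persists under small perturbations, because a crossing direction can be projected onto the perturbed kernel of $a(M)$. If some plant crosses, an interior plant therefore crosses. Theorems 2 and 3 give the third case and the lower bound in the second.

For $m=1$, the lower bound follows from Theorem 5(2) below, applied to the request $(1-\mu)r^*$. Indeed, $S\mathcal W+\mathcal N$ contains a ball of radius $c\sigma$, and $\eta$ is outside the row space of $T$. Hence the quantity $\iota_i$ in (14) is at least $c\sigma$. The proof of Theorem 5 does not use the present theorem.

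It remains to prove the first two upper bounds.

*Decision rule.* Fix $z_0>0$ such that $|\eta Y_j(M)z|\le1/4$ for all $j$, all $M\in\mathcal P$, and $|z|\le z_0$. Let $\mu\le1/4$, and let $K\ge1$ be a constant chosen below.

Decide every $n$ samples, and let $s\in\{-1,1\}$ satisfy $s\eta\tilde y\ge0$. Hold unless some $M'\in\mathcal P_k$ satisfies $|a(M')r|\le1-\mu$. If one does, take the step $z=\alpha(r-v)$ with the largest $\alpha\in[0,1]$ such that

$$
|z|\le z_0,\qquad \sup_{j\ge0,\ M\in\mathcal P_k}s\,\eta Y_j(M)z\le K\sigma. \tag{10}
$$

Steps of length at most $c\sigma$ satisfy (10). Requests satisfying (3) are therefore reached in finite time.

*A sufficient condition for safety.* Put $a=a(\Theta)$. If the new reference is held, the constrained output is $av+\eta Y_jz+O(\sigma)$. Its product with $s$ is at most $|av|+(K+C)\sigma$. Its product with $-s$ is at most $1/4+C\sigma$.

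It therefore suffices to have $\mu\ge2(K+C)\sigma$ and $|av|\le1-\mu/2$ at all decisions. By symmetry in the sign of $\eta$, we only bound
$$
f=av-1+\mu .
$$
If $av<1/2$, the next value satisfies $f^+\le0$. If $av\ge1/2$, then $s=1$, and (10) gives $f^+\le f+K\sigma$.

*One reference.* Suppose that $av\ge1/2$ and the governor moves. Put $a'=a(M')$. We have $|(a-a')v|\le C\sigma$ and $|v|\ge c$, so $|a-a'|\le C\sigma$. Thus $ar\le1-\mu+C\sigma$, and $f^+\le\max\{f,C\sigma\}$. A margin $C\sigma$ suffices.

*Two references: exceptional decisions.* For the analysis only, start with the $d\times d$ matrix $B=\sigma I$. At each time $t$, write $\phi^\Theta_t[v]=B\zeta$. If some $|\zeta_l|>2$, mark $t$ and replace one such column by $\phi^\Theta_t[v]$.

Each mark at least doubles $|\det B|$, and the regressors are bounded. There are therefore at most $C\log(1/\sigma)$ marked times. Call a decision *regular* if its $n$ samples contain no marked time.

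Consider consecutive regular decisions starting at time $k_0$, and let $M\in\mathcal P_{k_0}$. By Proposition 1(4), the columns of $(M-\Theta)B$ have norm at most $C\sigma$. Hence $|(M-\Theta)\phi^\Theta_t[v]|\le C\sigma$ before and throughout these decisions. Proposition 1(2) and (3) give

$$
|(a(M)-a)v|\le C_1\sigma,\qquad
\sup_j|\eta(Y_j(M)-Y_j)z|\le C_1\sigma \tag{11}
$$

for all their references $v$, including the last, and all their steps $z$. For $j>n$, the second bound uses $\|Y_j(M)-Y_n(M)\|\le C\sigma$ for both models. The constant $C_1$ is independent of $K$ and $\mu$. We take $K>C_1$.

*Two references: a telescoping bound.* A *block* is a sequence of consecutive regular decisions that each start with $f\ge K\sigma$. All references of a block, including the last, have $av\ge1/2$.

Since $\eta$ does not cross, there is a unit vector $u$ with $au=0$ and $\eta Y_ju\le0$ for all $j$. Put $X(v)=u^\top v/(av)$. The kernel of $a$ is spanned by $u$, so
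$$
\frac{v}{av}-\frac{v'}{av'}=\bigl(X(v)-X(v')\bigr)u .
$$
A step from $v$ to $v^+$, with $\Delta X=X(v^+)-X(v)$, therefore satisfies

$$
z=(av^+)\,\Delta X\,u+(az)\frac{v}{av}. \tag{12}
$$

Let $D$ be the difference between the largest and smallest values of $X$ in the block. Put $\theta=\Delta X/D\in[-1,1]$, with $\theta=0$ if $D=0$.

Consider a nonzero step, and let $a'=a(M')$ be the gain of the model that permitted it. Since $M'\in\mathcal P_{k_0}$, (11) gives $D|(a-a')u|\le4C_1\sigma$. By (12),
$$
|(a-a')z|\le C_2\sigma|\theta|+\tfrac12|az|,
$$
where $C_2$ is independent of $K$ and $\mu$. Moreover, $a'r\le1-\mu$ and $a'v\ge1-\mu+(K-C_1)\sigma$. Consequently,

$$
az-\tfrac12|az|\le C_2\sigma|\theta|-\alpha(K-C_1)\sigma. \tag{13}
$$

In particular, $az\le2C_2\sigma|\theta|$. We claim that $az\le-2C_2\sigma\theta$. This is immediate when $\theta\le0$. When $\theta>0$, it suffices to show that $az\le-2C_2\sigma$. There are two cases.

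- If $\alpha=1$ or $|z|=z_0$, then $\alpha\ge\min\{1,z_0/\operatorname{diam}\mathcal V\}$. For large $K$, the right side of (13) is at most $-3C_2\sigma$. Hence $az\le-2C_2\sigma$.
- Otherwise the second inequality in (10) is an equality. By (11), $\sup_j\eta Y_jz\ge(K-C_1)\sigma$. By (12) and $\Delta X>0$, this supremum is at most $C|az|$. For large $K$, we obtain $|az|>2C_2\sigma$. Since $az\le2C_2\sigma$, it follows that $az<-2C_2\sigma$.

The claim also holds for zero steps. The values of $\theta$ telescope to a number in $[-1,1]$. Thus $f$ rises by at most $2C_2\sigma$ over a block.

*Total increase.* The initial value of $f$ is negative. Immediately after any decision that starts with $f<K\sigma$, we have $f\le2K\sigma$. Until the next such decision, there are at most $C\log(1/\sigma)$ nonregular decisions and at most $C\log(1/\sigma)$ maximal blocks. Each adds at most $\max\{K,2C_2\}\sigma$.

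Hence $f\le C\sigma\log(1/\sigma)$, with $C$ independent of $\mu$. Taking $\mu$ to be twice this bound proves safety. ∎

The middle case occurs on an open set of plants. Take $\ell=1$, $T=[I_2\ 0]$, $\eta=(1,1,1)$, $F_0=\operatorname{diag}(1/2,1/4,0)$, and $\Gamma=T^\top$. For $u=(1,-1)^\top$, we have $\eta Y_ju=4^{-j}-2^{-j}<0$ for $j\ge1$. The sign persists for nearby plants because the eigenvalue $1/2$ is simple and dominant.

## 4. Governors that may leave the segment

Probing can identify the gain before the reference approaches a constraint. The uncertainty that remains is a steady-state offset that the noise can imitate without changing the tracked outputs. Define

$$
\iota_i(M)=\max\{H_ie:\ e\in S(M)\mathcal W+\mathcal N,\ Te=0\},
\qquad
\mu_i^*(M)=\bar w\gamma_i(M)+2\iota_i(M). \tag{14}
$$

A plant is *reachable* if its noise-free regressors from rest, over all inputs, span $\mathbb R^d$. Row $i$ is *symmetric* if the constraints include $|H_iy|\le h_i$.

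**Theorem 5 (Exact first-order margin).**

1. *Attainment.* There is a safe governor that probes for a finite time and then uses segment updates. At every $\Theta\in\mathcal P$, it attains margins $\mu_i(\Theta)\le C\sigma$ in finite time. If $\Theta$ is reachable, or if $F$ is constant on $\mathcal P$, then
$$
\mu_i(\Theta)\le\mu_i^*(\Theta)+C_\Theta\sigma^2,
$$
where $C_\Theta$ depends on the plant but not on the noise bounds.

2. *Optimality.* Let $\Theta$ be an interior plant, and let row $i$ be symmetric. For every safe governor and every request sequence, there is a run of $\Theta$ in which
$$
H_i\Gamma v_k\le h_i-\mu_i^*(\Theta)+C\sigma^2\quad\text{for all }k .
$$

**Proof.** *Duality.* Linear programming duality gives

$$
\iota_i(M)=\min_{\kappa\in\mathbb R^{1\times m}}
\bigl\{\bar w\|(H_i-\kappa T)S(M)\|_1+\epsilon\|H_i-\kappa T\|_1\bigr\}. \tag{15}
$$

The objective is at least $c\sigma\|H_i-\kappa T\|_1$, and it is at most $C\sigma$ at $\kappa=0$. Since $T$ has full row rank, the minimizers are uniformly bounded. It follows that $\iota_i$ and $\mu_i^*$ are Lipschitz in $F(M)$ with constant $C\sigma$.

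*Coarse probing.* Choose $z_1>0$ such that every input bounded by $z_1$ lies in $\mathcal V$ and gives $Hy^M[v]\le h/2$ for all $M\in\mathcal P$. Such inputs are safe.

During the first $md$ samples, apply the pulse $z_1e_l$ at time $(l-1)d$ for $l=1,\dots,m$, and zero otherwise. Then hold each $z_1e_l$ for $n$ samples. At the final time $k_1$, choose $\hat\Theta\in\mathcal P_{k_1}$ and put
$$
\hat\Gamma=\Gamma(\hat\Theta),\qquad \varrho=\sigma+\operatorname{diam}F(\mathcal P_{k_1}).
$$
The holds give $\|\hat\Gamma-\Gamma\|\le C\sigma$. Always $\varrho\le C$, and $\varrho=\sigma$ when $F$ is constant on $\mathcal P$.

The noise-free regressor obeys a recursion $\phi_{k+1}=\mathsf A\phi_k+\mathsf Bv_{k+1}$. The $d$ regressors starting at pulse $l$ span the Krylov space of $\mathsf Be_l$, modulo the invariant space generated by earlier pulses. If $\Theta$ is reachable, the first $md$ regressors thus span $\mathbb R^d$. They do not depend on $\sigma$, so Proposition 1(4) gives $\varrho\le C_\Theta\sigma$.

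*Fine probing.* Let $\mathcal U=\{v\in\mathcal V:H\hat\Gamma v\le h-K\sigma\}$. This convex set contains zero and the current reference. Move within it by at most $\sigma^2$ per sample. Visit every point $v^j$ of a finite $\sigma$-net of $\mathcal U$, hold each for $\lceil\sigma^{-2}\rceil$ samples, and return to zero. Here $\delta_k\le C\sigma$, so the motion is safe for a large constant $K$.

Let $\bar y^j$ be the average measurement during the hold at $v^j$. Averaging (1) shows that $\bar y^j-\Gamma v^j$ lies within $C\sigma^2$ of $S\mathcal W+\mathcal N$.

Let $\kappa_i$ minimize (15) at $\hat\Theta$, and put $t_{ij}=H_i\bar y^j-\kappa_i(T\bar y^j-v^j)$. Since $T\Gamma=I$,

$$
|t_{ij}-H_i\Gamma v^j|
=|(H_i-\kappa_iT)(\bar y^j-\Gamma v^j)|
\le\hat\iota_i:=\iota_i(\hat\Theta)+C\sigma\varrho .
$$

The true row $H_i\Gamma$ therefore belongs to the known polytope
$$
\mathcal A_i=\{a:\ \|a-H_i\hat\Gamma\|_\infty\le C\sigma,\ \ |t_{ij}-av^j|\le\hat\iota_i\ \text{for all }j\}.
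$$

*Operation.* Let $\mathcal V_*$ consist of the $v\in\mathcal V$ satisfying
$$
av+\bar w\gamma_i(\hat\Theta)+K'\sigma\varrho\le h_i
\quad\text{for all }i\text{ and }a\in\mathcal A_i .
$$
This set is closed and convex, and it contains zero. At each sample, take the largest segment step of length at most $\sigma^2$ that stays in $\mathcal V_*$. Now $\delta_k\le C\sigma^2$, so Proposition 1 gives safety for a large constant $K'$. Every constant request in $\mathcal V_*$ is reached in finite time.

Suppose that $r\in\mathcal V$ and $H\Gamma r\le h$. Then $(1-C\sigma)r\in\mathcal U$, so $|r-v^j|\le C\sigma$ for some $j$. Every $a\in\mathcal A_i$ consequently satisfies
$$
ar\le H_i\Gamma r+2\hat\iota_i+C\sigma^2 .
$$
Thus $r\in\mathcal V_*$ whenever $H_i\Gamma r\le h_i-\mu_i^*(\Theta)-C\sigma\varrho$ for all $i$. The bounds on $\varrho$ prove item 1.

*An alternative plant.* For item 2, let $e=Sw^*+\nu^*$ attain the maximum in (14), with $w^*\in\mathcal W$ and $\nu^*\in\mathcal N$. Put $\theta=1-K\sigma$ and $L=\theta H_i/h_i$, for a new large constant $K$. Run $\Theta$ with
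$$
w_k=w^*Ly_k,\qquad \nu_k=\nu^*Ly_k .
$$
By induction, safety and symmetry give $|Ly_k|\le\theta$. These signals are therefore admissible.

Let $U=I+2\nu^*L$, and define $M^\circ$ by
$$
F_0^\circ=U(F_0+2w^*L)U^{-1},\qquad
F_j^\circ=UF_jU^{-1}\ \ (j\ge1),\qquad
G_j^\circ=UG_j .
$$
The sequence $Uy_k$ is the output of $M^\circ$ under the disturbance $-Uw_k$. With sensor error $-\nu_k$, it produces the same measurements as $\Theta$. Moreover,

$$
\Gamma(M^\circ)=U(I-2Sw^*L)^{-1}\Gamma=\Gamma+2eL\Gamma+O(\sigma^2). \tag{16}
$$

Since $Te=0$, the tracking error $I-T\Gamma(M^\circ)$ is $O(\sigma^2)$. Let $T^\dagger$ be a right inverse of $T$. Obtain $M$ by adding
$$
S(M^\circ)^{-1}T^\dagger\bigl(I-T\Gamma(M^\circ)\bigr)
$$
to $G_0^\circ$. Then $M\in\mathcal M$ and $\|M-\Theta\|\le C\sigma$, so $M\in\mathcal P$. The expansion in (16) also holds for $\Gamma(M)$. The constants in these estimates are uniform for $\theta\in[0,1]$.

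*Consistency and conclusion.* The correction changes the recurrence, and hence the output, by at most $C\sigma^2$. Absorb it in the disturbance if $\bar w\ge\epsilon$, and in the sensor error otherwise. For large $K$, we have $\theta\bar w(1+C\sigma)\le\bar w$, and the larger noise bound has unused room of at least $C\sigma^2$. Hence $M\in\mathcal P_k$ for every $k$.

Proposition 1(3) and (4), together with (16), give
$$
\Bigl(1+\frac{2\theta\iota_i}{h_i}\Bigr)H_i\Gamma v_k+\bar w\gamma_i(\Theta)\le h_i+C\sigma^2 .
$$
Division by the factor on the left proves item 2. ∎

The term $2\iota_i$ is the unavoidable part of the information loss of Nguyen (2026), evaluated in steady state at the constraint boundary. It vanishes when $H_i$ is a combination of tracked outputs. Taking $\kappa=0$ in (15) gives
$$
\mu_i^*\le3\bar w\gamma_i+2\epsilon\|H_i\|_1 .
$$
To first order, an unknown reachable plant thus needs at most three times the known-plant disturbance margin, plus a sensor term that the dynamics do not amplify.

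## 5. Worked example

Take $m=2$, $p=\ell=3$, $\mathcal V=[-2,2]^2$, and $\epsilon=0$. The first two outputs copy the references with one sample of delay, up to the disturbance. The third output must lie in $[-1,1]$ and nominally obeys
$$
y_{3,k+1}=v_{1,k}-v_{1,k-1}+v_{1,k-2}+v_{2,k-1}+w_{3,k}.
$$
Let $\mathcal P$ allow each of its six reference coefficients to vary by $1/2$, with all $F_j=0$.

Here $\gamma_i=1$ and $\iota_i=\bar w$. Theorem 5(1) gives a probing governor with margin $3\bar w+O(\bar w^2)$. We show directly that

$$
\mu_{\mathrm{seg}}\ge\sqrt{\bar w}\qquad\text{for }0<\bar w\le1/4. \tag{17}
$$

Write $v=t(1/2,1/2)^\top+x(1,-1)^\top$. Without noise, the nominal plant gives
$$
y_{3,k+1}=\tfrac12(t_k+t_{k-2})+x_k-2x_{k-1}+x_{k-2}.
$$

Suppose that a safe segment governor attains $\mu<\sqrt{\bar w}$. Choose a small $\zeta>0$ with $(\mu+\zeta)(\mu+5\zeta)\le\bar w$. Request $(t,x)=(1-\mu,0)$ until $t\ge1-\mu-\zeta$. Then use the rounds of Theorem 2, with two-sample pauses, requests $(1+\zeta,s)$, and stopping fraction $\zeta$.

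Before the last step of a round, $x$ moves by less than $2\zeta$. Let $\Delta$ be the size of its last increment, taken at time $k$. If $s=1$, the limit on $y_{3,k+1}$ gives $\Delta\le\mu+3\zeta$. If $s=-1$, the limit on $y_{3,k+2}$ under a hold gives $\Delta\le\mu+\zeta$. Thus $|x_k|\le\mu+5\zeta$ at all times.

The plant with the additional term $-s(\mu+\zeta)x_k$ therefore stays consistent. It gives the current request margin $\mu$, so every round must end. Each round raises $t$ by at least $\zeta^2$, which eventually contradicts $t\le1$. This proves (17).

For $\bar w=10^{-4}$, every safe segment governor needs a margin of at least $10^{-2}$. The first-order margin with probing is $3\times10^{-4}$.

## 6. Conclusion

For a known linear plant, segment updates cost essentially no steady-state margin. For a plant learned online, they can raise the required margin from order $\sigma$ to order $\sqrt\sigma$. This happens whenever a row is exposed at an interior model and either that row crosses or there are at least three references. Better estimators and tighter tubes cannot remove the loss. Finite probing does remove it, and (14) gives the optimal first-order margin for symmetric rows at reachable interior plants.

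The results have the following limits.

- The constructions establish margins. They are not tuned for speed, and two of them use the exact consistent set, which may be hard to compute.
- Theorem 5(2) assumes that holding is always safe. It does not cover policies whose only fallback is active feedback.
- With two references, several constrained outputs, and an exposed interior row but no crossing, our bounds leave a gap between $\sigma\log(1/\sigma)$ and $\sqrt\sigma$.

## References

Ahmadi, A. A., Chaudhry, A., Sindhwani, V., and Tu, S. (2023). Safely learning dynamical systems. arXiv:2305.12284.

Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 97–114.

Bunin, G. A. (2015). Constraint back-offs for safe, sufficient excitation: a general theory with application to experimental optimization. arXiv:1503.08239.

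Garone, E., Di Cairano, S., and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica*, 75, 306–328.

Gilbert, E. G., and Kolmanovsky, I. (1999). Fast reference governors for systems with state and control constraints and disturbance inputs. *International Journal of Robust and Nonlinear Control*, 9(15), 1117–1141.

Gilbert, E. G., and Tan, K. T. (1991). Linear systems with state and control constraints: The theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36(9), 1008–1020.

Liu, K., Li, N., Kolmanovsky, I., Rizzo, D., and Girard, A. (2021). Safe learning reference governor: Theory and application to fuel truck rollover avoidance. arXiv:2101.09298.

Nguyen, T. W. (2026). Robust data-driven output-feedback reference governor with quantified model uncertainty. arXiv:2611.21134.

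Oveissi, P., and Goel, A. (2026). Constraint enforcement via reference governor in dynamic mode adaptive control. arXiv:2610.12342.

Peregudin, A., and Dinh, N. T. (2026). Exact noise limits for bounded scalar stabilization experiments. arXiv:2609.39895.

Prajapat, M., Köhler, J., Zeilinger, M. N., and Krause, A. (2025). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.

Saligrama, V. (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.

Tanaskovic, M., Fagiano, L., and Morari, M. (2014a). On the optimal worst-case experiment design for constrained linear systems. *Automatica*, 50(12), 3291–3298.

Tanaskovic, M., Fagiano, L., Smith, R., and Morari, M. (2014b). Adaptive receding horizon control for constrained MIMO systems. *Automatica*, 50(12), 3019–3029.

Tse, D. N. C., Dahleh, M. A., and Tsitsiklis, J. N. (1993). Optimal asymptotic identification under bounded disturbances. *IEEE Transactions on Automatic Control*, 38(8), 1176–1190.
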